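# A Short Proof of the Normal Approximation Bound for Spectral Differential Network Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference of two inverse spectral densities describes how the network of a multivariate time series changes between conditions. Hellstern, Kim and Shojaie (2026) proved a Berry–Esseen bound for a de-biased estimator of one entry of this difference. We give a short, self-contained proof of their theorem. Each block Fourier transform in Welch's estimator is replaced by its conditional expectation given the innovations in its own block, which makes the blocks independent in one step. A single moment inequality controls both the cost of this replacement and the deviations of Welch's estimator. Beyond textbook facts, we use only a martingale moment inequality and the classical Berry–Esseen theorem. The resulting bound needs fewer conditions than the original and omits one of its error terms.

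## 1 Introduction

Dependence among the components of a stationary time series is often summarized by the inverse spectral density, whose entries are rescaled partial coherences (Dahlhaus, 2000). When a system is observed under two conditions, the difference of the two inverses shows which connections have changed. In high dimensions this difference is estimated with regularization, and the resulting bias must be removed before inference is possible.

For a single series, inference of this kind was developed by Krampe and Paparoditis (2025) and Deb et al. (2026). For two series, Hellstern et al. (2026), henceforth HKS, de-bias the spectral D-trace difference (SDD) estimator. Their main result, Theorem 4, bounds the error of its Normal approximation under functional dependence.

Their proof is the only one we know of. It approximates each series by an $m$-dependent one, deletes $m$ observations from every block, and then tunes $m$. The deviation bound, the bias, the limiting covariance and the two approximation errors are imported from five results of Zhang and Zhang (2025). The de-biasing step uses restricted strong convexity and separate analyses of a LASSO and a Dantzig selector.

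Our proof makes three simplifications. First, we condition each block on its own innovations, so there is no $m$-dependent process, no deletion and no auxiliary parameter. Second, the five imported results are replaced by two lemmas, both proved here. Third, the two regularized estimators are handled by one argument that needs curvature only of the population Hessian.

Several ingredients are borrowed. The division into a deterministic step and a Normal approximation for a linear term follows HKS. Martingale projections are used as in Wu (2005), and conditioning on nearby innovations is a standard device (Liu and Wu, 2010; Jirak, 2016). Zheng and Lamperski (2024) also obtain deviation bounds by passing a dependence measure from the data to block transforms and their products. The cumulant calculation is classical (Brillinger, 1981), with the largest-gap argument of Doukhan and Louhichi (1999) and Wu and Shao (2004). The cone argument is that of Bickel et al. (2009), and the passage from a sample matrix to a population matrix through an $\ell_1$ bound appears in Cai et al. (2011).

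Sections 2 and 3 recall the problem and the estimator. Section 4 states the results and compares them with those of HKS, and Section 5 closes with some comments. The proofs are in the appendix.

**Notation.** The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. We write $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$, and $\dagger$ denotes the conjugate transpose. For a real random variable $Y$, put $\operatorname{Kol}(Y)=\sup_z|\mathbb P(Y\le z)-\Phi(z)|$, where $\Phi$ is the standard Normal distribution function. Subscripts on $\lesssim$ list the parameters on which the constant depends.

## 2 Problem

Let $(X_{1,t})_{t\in\mathbb Z}$ and $(X_{2,t})_{t\in\mathbb Z}$ be independent, centered, stationary series in $\mathbb R^p$, and fix $\omega\in[0,\pi]$. Their spectral densities at $\omega$ are
$$F_l=\frac1{2\pi}\sum_{h\in\mathbb Z}e^{-\imath\omega h}\,\Gamma_l(h),\qquad \Gamma_l(h)=\mathbb E X_{l,t+h}X_{l,t}^\top .$$
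For $\omega\notin\{0,\pi\}$, define the realification
$$\mathcal R(F)=\begin{bmatrix}\operatorname{Re}F&-\operatorname{Im}F\\ \operatorname{Im}F&\operatorname{Re}F\end{bmatrix}.$$
For $\omega\in\{0,\pi\}$, all matrices below are real and we set $\mathcal R(F)=F$.

Suppose that $\Sigma_l=\mathcal R(F_l)$ has smallest eigenvalue $\nu_l>0$. The target is one coordinate $\Delta_0=e_0^\top\operatorname{vec}\Delta$ of
$$\Delta=\Sigma_1^{-1}-\Sigma_2^{-1}.$$
We write $d\ge p^2$ for the number of entries of $\Delta$, and identify $\Delta$ with $\operatorname{vec}\Delta$ when convenient.

## 3 Method

We recall the procedure of HKS. Series $l$ is observed at $T_l=N_lB_l$ times, divided into $N_l$ blocks of length $B_l$. Dropping $l$ for the moment, let $S$ shift time forward by $B$. Welch's estimator is
$$\hat F=\frac1N\sum_{n=0}^{N-1}S^n(\xi\xi^\dagger),\qquad \xi=\frac1{\sqrt{2\pi B}}\sum_{t=1}^Be^{-\imath\omega t}X_t .$$
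The matrices $\hat\Sigma_l=\mathcal R(\hat F_l)$ are symmetric and positive semi-definite.

Put $\mathcal H(A_1,A_2)=(A_1\otimes A_2+A_2\otimes A_1)/2$, $H=\mathcal H(\Sigma_1,\Sigma_2)$ and $\hat H=\mathcal H(\hat\Sigma_1,\hat\Sigma_2)$. The D-trace loss is the convex function
$$\ell(x)=\tfrac12x^\top\hat Hx-x^\top\operatorname{vec}(\hat\Sigma_2-\hat\Sigma_1).$$
The initial estimators of $\Delta$ and $v=H^{-1}e_0$ are
$$\hat\Delta\in\arg\min_x\{\ell(x)+\lambda_1\|x\|_1\},\qquad \hat v\in\arg\min_x\{\|x\|_1:\|\hat Hx-e_0\|_\infty\le\lambda_2\}.$$
The de-biased estimator is
$$\tilde\Delta_0=\hat\Delta_0-[\hat H\hat v]_0^{-1}\,\hat v^\top\nabla\ell(\hat\Delta).$$
It may be given any value when this expression is undefined.

## 4 Theoretical Results

We first reduce $\tilde\Delta_0$ to a linear function of the two spectral estimates. We then state two properties of the block transform $\xi$ and combine them to reach the main result, Theorem 2.

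### 4.1 Linearization of the de-biased estimator

Let $E_l=\hat\Sigma_l-\Sigma_l$ and $D=\Sigma_2^{-1}E_2\Sigma_2^{-1}-\Sigma_1^{-1}E_1\Sigma_1^{-1}$. Multiplying out gives
$$\hat\Sigma_2\Delta\hat\Sigma_1-\hat\Sigma_2+\hat\Sigma_1=-\Sigma_2D\Sigma_1+E_2\Delta E_1 .$$
Average this identity with its transpose, vectorize, and multiply by $-v^\top$. The result is
$$-v^\top\nabla\ell(\Delta)=U-v^\top\mathcal H(E_1,E_2)\Delta,\tag{1}$$
where
$$U=e_0^\top\operatorname{vec}D=\sum_{l=1}^2w_l^\top\operatorname{vec}E_l,\qquad w_l=(-1)^l(\Sigma_l^{-1}\otimes\Sigma_l^{-1})e_0 .$$
Substituting $e_0=Hv$ shows that the $w_l$ are the vectors $\mathbf w_l^*$ of HKS.

Given $\delta_1,\delta_2>0$, put $\delta_H=\|\Sigma_2\|_\infty\delta_1+\|\Sigma_1\|_\infty\delta_2+\delta_1\delta_2$. As in HKS, we require
$$\lambda_1\ge2(\|\Delta\|_1\delta_H+\delta_1+\delta_2),\qquad \|v\|_1\delta_H\le\lambda_2\le1/2.\tag{2}$$
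Let $s=\|\Delta\|_0+\|v\|_0$ and $\nu=\nu_1\nu_2$.

**Lemma 1.** *Suppose (2) holds and $\|E_l\|_\infty\le\delta_l$ for $l=1,2$. Then $\tilde\Delta_0$ is well defined and, for any choice of minimizers,*
$$|\tilde\Delta_0-\Delta_0-U|\le192\,s\lambda_1\lambda_2/\nu .$$

See Appendix A for the proof.

### 4.2 Welch's estimator under functional dependence

Consider one series of the form $X_t=g(\epsilon_t,\epsilon_{t-1},\dots)$ with i.i.d. innovations $\epsilon_t$. For a function $Z$ of the innovations, let $Z^{(k)}$ be its value when $\epsilon_k$ is replaced by an independent copy, and put $\partial_kZ=Z-Z^{(k)}$. For $\rho\in(0,1)$ and $\alpha\ge0$, the dependence adjusted norms are
$$M_q=\max_j\sup_{m\ge0}\rho^{-m}\sum_{h\ge m}\|\partial_0X_{h,j}\|_{L_q},\qquad K=\sup_{q\ge2}q^{-\alpha}M_q .$$
Assume $K<\infty$ throughout this subsection.

Our approximation of $\xi$ is
$$\zeta=\mathbb E[\xi\mid\epsilon_1,\dots,\epsilon_B].$$
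The vectors $S^n\zeta$ are i.i.d., since they are the same function of disjoint blocks of innovations. Write $\mathcal A_NZ=N^{-1}\sum_{n=0}^{N-1}(S^nZ-\mathbb EZ)$ for the centered average over blocks.

**Lemma 2.** *For all $q\ge2$, $N\ge1$ and $1\le i,j\le p$,*
$$\|\mathcal A_N(\xi_i\bar\xi_j)\|_{L_q}\lesssim_{\rho,\alpha}\frac{K^2q^{1+2\alpha}}{\sqrt N},\qquad \|\mathcal A_N(\xi_i\bar\xi_j-\zeta_i\bar\zeta_j)\|_{L_q}\lesssim_{\rho,\alpha}\frac{K^2q^{1+2\alpha}}{\sqrt{NB}} .$$

Next, let $G$ be a centered Gaussian vector with $\mathbb EGG^\dagger=F$. We take $G$ real if $\omega\in\{0,\pi\}$, and complex with $\mathbb EGG^\top=0$ otherwise.

**Lemma 3.** *We have $\|F\|_\infty\lesssim_\rho M_2^2$ and $\|\mathbb E\xi\xi^\dagger-F\|_\infty\lesssim_\rho M_2^2/B$. If $f(x)$ is a product of $k\in\{2,4,6\}$ coordinates of $(x,\bar x)$, with repetitions allowed, then*
$$|\mathbb Ef(\xi)-\mathbb Ef(G)|\lesssim_{\rho,\omega}M_k^k/B .$$

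Together, the lemmas recover the deviation bound that HKS take from Zhang and Zhang (2025).

**Corollary 1.** *There is a constant $c=c(\rho,\alpha)$ such that*
$$\mathbb P\Big\{\|\hat\Sigma-\Sigma\|_\infty>c\Big(\frac{K^2(\log d)^{1+2\alpha}}{\sqrt N}+\frac{M_2^2}{B}\Big)\Big\}\le\frac1d .$$

These three statements are proved in Appendix B.

### 4.3 Normal approximation for SDD inference

We return to two series, under the dependence assumption of HKS.

**Assumption 1.** Series $l$ has the form in Section 4.2, with parameters $\rho_l,\alpha_l$ and norm $K_l<\infty$.

Let $\mu_l$ be the value of $M_2$ for series $l$, and put
$$L_l=(\log d)^{1+2\alpha_l},\qquad r_l=\frac{K_l^2L_l}{\sqrt{N_l}}+\frac{\mu_l^2}{B_l}.$$
With $G_l$ the Gaussian vector for series $l$, define
$$Q_l(x)=w_l^\top\operatorname{vec}\mathcal R(xx^\dagger),\qquad \sigma_l^2=\operatorname{Var}Q_l(G_l),\qquad \tau^2=\frac{\sigma_1^2}{N_1}+\frac{\sigma_2^2}{N_2}.$$

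This is the standardization used by HKS. Indeed, by Wick's formula, the $(i,j)$ and $(k,m)$ entries of $GG^\dagger$ have covariance $F_{ik}F_{mj}$ and pseudo-covariance $F_{im}F_{kj}$ in the complex case. In the real case their covariance is the sum of these two products. HKS define $\sigma_l^2$ through a random matrix with exactly these covariances, so $\tau$ is their $\sigma/\sqrt{N_1+N_2}$. Like them, we take $\sigma_l>0$.

In the rest of this section and in Appendices C and D, constants may depend on the fixed frequency $\omega$, on $\rho_l$ and $\alpha_l$, and on an upper bound for $\|\Sigma_l\|_\infty$, $1/\nu_l$, $\|w_l\|_1$ and $1/\sigma_l$.

**Theorem 1.** *Under Assumption 1,*
$$\operatorname{Kol}(U/\tau)\lesssim\beta:=\frac1d+\sum_{l=1}^2\Big(\frac{K_l^4L_l^2}{\sqrt{N_l}}+\frac{\mu_l^2\sqrt{N_l}}{B_l}\Big).$$

Combining Theorem 1 with Lemma 1 gives the main result.

**Theorem 2.** *Suppose Assumption 1 and (2) hold. Let $\varepsilon=\mathbb P\{\|E_l\|_\infty>\delta_l\text{ for some }l\}$. Then*
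$$\operatorname{Kol}\Big(\frac{\tilde\Delta_0-\Delta_0}{\tau}\Big)\lesssim\beta+\varepsilon+\frac{s\lambda_1\lambda_2}{\tau},\tag{3}$$
*and $\varepsilon\le2/d$ whenever $\delta_l\ge c(\rho_l,\alpha_l)r_l$ for $l=1,2$. In particular, if $\varepsilon\le A/d$ and $\lambda_1,\lambda_2\le A(r_1+r_2)$ for a constant $A$, and $B_1,B_2\ge s$, then*
$$\operatorname{Kol}\Big(\frac{\tilde\Delta_0-\Delta_0}{\tau}\Big)\lesssim_A\frac1d+\sum_{l=1}^2\Big(sK_l^4L_l^2\sqrt{\frac{B_l}{T_l}}+\max\{\mu_l^2,\mu_l^4\}\sqrt{\frac{T_l}{B_l^3}}\Big).\tag{4}$$

For comparison, Theorem 4 of HKS takes $\delta_l\asymp r_l$, $\varepsilon\lesssim1/d$ and $B_l\ge s_{\rm tot}=s+\|\Delta\|_1\|v\|_1$. It bounds the same quantity by a constant multiple of
$$\frac1d+\sum_{l=1}^2\Big(s_{\rm tot}\max\{K_l^2,K_l^4\}L_l^2\sqrt{\frac{B_l}{T_l}}+K_l^4L_l\sqrt{\frac{\log B_l}{B_l}}+\max\{\mu_l^2,\mu_l^4\}\sqrt{\frac{T_l}{B_l^3}}\Big).$$
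Thus (4) implies their theorem, and the middle term can be dropped. Their upper bound on $\delta_1+\delta_2$ and their lower bound on $B_l/\log B_l$ are not needed.

*Remark 1.* We have made explicit two conventions that HKS use in their proofs. One is the independence of the two series. The other is the choice $\lambda_1,\lambda_2\asymp\delta_1+\delta_2$, made in the proof of their Lemma 1, with constants that depend on $\Sigma_1,\Sigma_2$ through (2). Bound (3) covers all penalties satisfying (2).

Some upper bound on the penalties is necessary for (4). Take Gaussian white noise, $\omega=0$, and
$$\Sigma_1=\operatorname{diag}(J,I_{p-2}),\qquad \Sigma_2=\operatorname{diag}(2J,I_{p-2}),\qquad J=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.$$
Let the target be $\Delta_{11}=2/3$, and let $\lambda_1=2$, $\lambda_2=1/2$. For any fixed $p\ge2$, as $N_l,B_l\to\infty$, we have $\hat\Delta=0$ and $\hat v=e_0/(2\hat H_{00})$ with probability tending to one. Hence $\tilde\Delta_0\to1/2$ in probability, and the estimator is inconsistent.

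Balancing the two terms in (4) gives the window size recommended by HKS.

**Corollary 2.** *Under the conditions of (4), if $B_l\asymp\sqrt{T_l}/L_l$, then*
$$\operatorname{Kol}\Big(\frac{\tilde\Delta_0-\Delta_0}{\tau}\Big)\lesssim_A\frac1d+\sum_{l=1}^2\frac{sK_l^4(\log d)^{3/2+3\alpha_l}}{T_l^{1/4}} .$$

Theorem 1 is proved in Appendix C, and Theorem 2 and Corollary 2 in Appendix D.

## 5 Discussion

The factor $\sqrt{\log B/B}$ in the original bound is the price of deleting about $\log B$ observations from each block. Conditioning is cheaper. It changes the $t$-th observation of a block by $O(\rho^t)$, so the block sum changes by $O(1)$. The resulting error has order $B^{-1/2}$, which is the geometric mean of the sampling error $N^{-1/2}$ and the standardized bias $\sqrt N/B$. This is why only those two terms remain in (4).

Like Theorem 4 of HKS, our result is standardized by the population variance. Estimation of that variance is a separate question, which we have not addressed.

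# Appendix

## A Proof of Lemma 1

Put $g=\nabla\ell(\Delta)=(\hat H-H)\Delta-\operatorname{vec}(E_2-E_1)$. Bilinearity gives $\|\hat H-H\|_\infty\le\delta_H$. By (2), $\|g\|_\infty\le\lambda_1/2$ and $v$ is feasible in the problem defining $\hat v$, so $\hat v$ exists. By convexity,
$$\ell(x)+\lambda_1\|x\|_1\ge\ell(\Delta)+\lambda_1\big(\|x\|_1-\tfrac12\|x-\Delta\|_1\big).\tag{S1}$$
The right side tends to infinity with $\|x\|_1$, so $\hat\Delta$ exists.

**1. The initial estimators.** Let $(x,\hat x,\lambda)$ be either $(\Delta,\hat\Delta,\lambda_1)$ or $(v,\hat v,\lambda_2)$, and put $u=\hat x-x$. In both cases,
$$\|\hat x\|_1\le\|x\|_1+\tfrac12\|u\|_1,\qquad \|\hat Hu\|_\infty\le2\lambda,\qquad \delta_H\|x\|_1\le\lambda .$$
The last inequality follows from (2). For $v$, the first two follow from its feasibility. For $\Delta$, they follow from (S1) at $\hat\Delta$ and the optimality condition $\|g+\hat Hu\|_\infty\le\lambda_1$.

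Let $I$ be the support of $x$. Comparing the first inequality with
$$\|\hat x\|_1\ge\|u\|_1-\|x\|_1\quad\text{and}\quad\|\hat x\|_1\ge\|x\|_1+\|u\|_1-2\|u_I\|_1$$
gives $\|u\|_1\le4\|x\|_1$ and $\|u\|_1\le4\|u_I\|_1$. The former implies $\|Hu\|_\infty\le2\lambda+\delta_H\|u\|_1\le6\lambda$. The latter, with $H\succeq\nu I_d$, implies
$$\nu\|u\|_1^2\le16\|x\|_0\,u^\top Hu\le96\|x\|_0\,\lambda\|u\|_1 .$$
Hence $\|\hat x-x\|_1\le96\|x\|_0\lambda/\nu$.

**2. The remainder.** Put $a=[\hat H\hat v]_0$. Then $|a-1|\le\lambda_2\le1/2$ and $\|ae_0-\hat H\hat v\|_\infty\le\lambda_2$. Since $\nabla\ell(\hat\Delta)=g+\hat H(\hat\Delta-\Delta)$,
$$a(\tilde\Delta_0-\Delta_0+v^\top g)=(ae_0-\hat H\hat v)^\top(\hat\Delta-\Delta)+(av-\hat v)^\top g .$$
From $\|v\|_2\le1/\nu$ we get $\|v\|_1\le\|v\|_0/\nu$, so $\|av-\hat v\|_1\le97\|v\|_0\lambda_2/\nu$. Therefore
$$|\tilde\Delta_0-\Delta_0+v^\top g|\le(192\|\Delta\|_0+97\|v\|_0)\lambda_1\lambda_2/\nu .$$
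Finally, $\|\Sigma_l\|_\infty\ge\nu_l$ gives $\delta_H^2\ge\nu\delta_1\delta_2$. By (1) and (2),
$$|U+v^\top g|\le\|v\|_1\|\Delta\|_1\delta_1\delta_2\le\lambda_1\lambda_2/(2\nu).$$
Add the last two bounds and use $\|v\|_0\ge1$. ∎

## B Proofs of Lemmas 2 and 3 and Corollary 1

Let $\mathcal G_k=\sigma(\epsilon_i:i>k)$. For a function $Z\in L_q$ of the innovations, put
$$P_kZ=\mathbb E[Z\mid\mathcal G_{k-1}]-\mathbb E[Z\mid\mathcal G_k]=\mathbb E[\partial_kZ\mid\mathcal G_{k-1}].$$
Then $\|P_kZ\|_{L_q}\le\|\partial_kZ\|_{L_q}$. By martingale convergence and the zero–one law, $Z-\mathbb EZ=\sum_iP_iZ$ and $Z-\mathbb E[Z\mid\mathcal G_k]=\sum_{i\le k}P_iZ$ in $L_q$. In particular,
$$\|X_{t,j}-\mathbb E[X_{t,j}\mid\mathcal G_k]\|_{L_q}\le M_q\rho^{t-k},\qquad k\le t.\tag{S2}$$
Taking $k=t$ gives $\|X_{t,j}\|_{L_q}\le M_q$.

### B.1 Proof of Lemma 2

Let $I_m=\{mB+1,\dots,(m+1)B\}$, and define the seminorm
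$$[Z]_q=\sum_{m\in\mathbb Z}\Big(\sum_{k\in I_m}\|\partial_kZ\|_{L_q}^2\Big)^{1/2}.$$

**1. An inequality for products.** Write
$$N\mathcal A_NZ=\sum_{m\in\mathbb Z}\Big(\sum_{n=0}^{N-1}\sum_{k\in I_{m+n}}P_kS^nZ\Big).$$
For fixed $m$, each $k$ occurs at most once in the parentheses. Those terms are therefore martingale differences when listed in decreasing order of $k$. Also $\|P_kS^nZ\|_{L_q}\le\|\partial_{k-nB}Z\|_{L_q}$. Applying Fact S1 (Appendix E) for each $m$ and summing gives
$$\|\mathcal A_NZ\|_{L_q}\le\sqrt{2q/N}\,[Z]_q.\tag{S3}$$

Now let $Y,Z\in L_{2q}$ be centered. By (S3) with $N=1$, we have $\|Y\|_{L_{2q}}\le2\sqrt q\,[Y]_{2q}$, and likewise for $Z$. Since $\partial_k(YZ)=Z\,\partial_kY+Y^{(k)}\partial_kZ$, Hölder's inequality gives $[YZ]_q\le4\sqrt q\,[Y]_{2q}[Z]_{2q}$. Using (S3) again,
$$\|\mathcal A_N(YZ)\|_{L_q}\le6qN^{-1/2}[Y]_{2q}[Z]_{2q}.\tag{S4}$$

**2. The factors.** Put
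$$\eta=\xi-\zeta=\frac1{\sqrt{2\pi B}}\sum_{t=1}^Be^{-\imath\omega t}\big(X_t-\mathbb E[X_t\mid\mathcal G_0]\big).$$
Neither $\xi$ nor $\eta$ depends on $\epsilon_k$ for $k>B$. For $k\le0$, the definition of $M_q$ gives
$$\|\partial_k\eta_j\|_{L_q}=\|\partial_k\xi_j\|_{L_q}\le M_q\rho^{1-k}/\sqrt B .$$
For $1\le k\le B$, only the summands with $t\ge k$ depend on $\epsilon_k$. The definition of $M_q$ and (S2) give, respectively,
$$\|\partial_k\xi_j\|_{L_q}\le\frac{M_q}{\sqrt B},\qquad \|\partial_k\eta_j\|_{L_q}\le\frac{2M_q}{\sqrt B}\sum_{t\ge k}\rho^t .$$
Summing the geometric series, we obtain
$$[\xi_j]_q\lesssim_\rho M_q,\qquad[\eta_j]_q\lesssim_\rho M_q/\sqrt B,\qquad[\zeta_j]_q\le[\xi_j]_q+[\eta_j]_q\lesssim_\rho M_q .$$
Apply (S4) to $\xi_i\bar\xi_j$ and to both terms of $\xi_i\bar\xi_j-\zeta_i\bar\zeta_j=\eta_i\bar\xi_j+\zeta_i\bar\eta_j$. Since $M_{2q}\le(2q)^\alpha K$, both claims follow. ∎

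### B.2 Proof of Lemma 3

**1. Cumulants.** Joint cumulants are multilinear and vanish when their arguments split into two independent groups. By Hölder's inequality, $|\operatorname{cum}(Y_1,\dots,Y_k)|\le C_k\prod_i\|Y_i\|_{L_k}$.

Let $2\le k\le6$ and $t_1\le\dots\le t_k$, and let $h=t_{a+1}-t_a$ be the largest gap. For each $b>a$, replace $X_{t_b,j_b}$ by its conditional expectation given $\mathcal G_{t_a}$. The new variables are independent of the first $a$ variables. By (S2), each has moved by at most $M_k\rho^h$ in $L_k$. Hence
$$|\operatorname{cum}(X_{t_1,j_1},\dots,X_{t_k,j_k})|\lesssim M_k^k\rho^h.\tag{S5}$$
At most $k!\,B(h+1)^{k-1}$ tuples in $\{1,\dots,B\}^k$ have largest gap $h$. Summing over $h$ shows that every joint cumulant of $k$ coordinates of $(\xi,\bar\xi)$ is $O_\rho(M_k^kB^{1-k/2})$.

**2. Second moments.** By (S5), $\|\Gamma(h)\|_\infty\lesssim M_2^2\rho^{|h|}$. The first two claims follow, because
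$$\mathbb E\xi\xi^\dagger=\frac1{2\pi}\sum_h\Big(1-\frac{|h|}B\Big)_+e^{-\imath\omega h}\,\Gamma(h).$$
If $\omega\in\{0,\pi\}$, then $\xi$ is real and this settles the case $k=2$. Otherwise we also need
$$\mathbb E\xi\xi^\top=\frac1{2\pi B}\sum_{|h|<B}e^{-\imath\omega h}\,\Gamma(h)\sum_{t:\,1\le t,\,t+h\le B}e^{-2\imath\omega t},$$
where both $t$ and $t+h$ range over $\{1,\dots,B\}$. The inner geometric sum has modulus at most $1/|\sin\omega|$. Thus $\|\mathbb E\xi\xi^\top\|_\infty\lesssim_{\rho,\omega}M_2^2/B$, as required.

**3. Higher moments.** For $k\in\{4,6\}$, expand $\mathbb Ef(\xi)$ as a sum over partitions of products of cumulants. Partitions with a singleton contribute zero. By Step 2 and Wick's formula, the pairings contribute $\mathbb Ef(G)+O_{\rho,\omega}(M_k^k/B)$. Any other partition has $b\le k/2-1$ parts. By Step 1, its contribution is $O_\rho(M_k^kB^{b-k/2})=O_\rho(M_k^k/B)$. ∎

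### B.3 Proof of Corollary 1

The case $d=1$ is trivial. Otherwise $d\ge4$, and we take $q=2\log d\ge2$. Markov's inequality gives
$$\mathbb P\{|Z|>e\|Z\|_{L_q}\}\le e^{-q}=d^{-2}.\tag{S6}$$
Apply this, with Lemma 2, to the $p^2\le d$ entries $\mathcal A_N(\xi_i\bar\xi_j)$ of $\hat F-\mathbb E\hat F$. Then add the bias bound of Lemma 3, and note that $\mathcal R$ does not increase $\|\cdot\|_\infty$. ∎

## C Proof of Theorem 1

Here $\xi_l$ and $\zeta_l$ denote the vectors $\xi$ and $\zeta$ for series $l$. We may assume $d\ge4$, so that $L_l\ge1$. The definition of $\tau$ and Lemma 3 give
$$1/\tau\le\sqrt{N_l}/\sigma_l\lesssim\sqrt{N_l},\qquad 1\lesssim\nu_l\le\|F_l\|_\infty\lesssim\mu_l^2\lesssim K_l^2.\tag{S7}$$
By the arithmetic–geometric mean inequality,
$$\gamma:=\sum_l\frac{K_l^2L_l}{\sqrt{B_l}}\le\frac12\sum_l\Big(\frac{K_l^4L_l^2}{\sqrt{N_l}}+\frac{\sqrt{N_l}}{B_l}\Big)\lesssim\beta .$$
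Since $\operatorname{Kol}\le1$, we may therefore assume that $\gamma$ is below a small constant.

Decompose $U=U_0+V+b$, where
$$U_0=\sum_l\mathcal A_{N_l}Q_l(\zeta_l),\quad V=\sum_l\mathcal A_{N_l}\{Q_l(\xi_l)-Q_l(\zeta_l)\},\quad b=\sum_l\{\mathbb EQ_l(\xi_l)-\mathbb EQ_l(G_l)\}.$$
We can write $Q_l(x)=\sum_{i,j}c_{ij}x_i\bar x_j$ with $\sum_{i,j}|c_{ij}|\le\|w_l\|_1\lesssim1$. The entrywise bounds of Lemmas 2 and 3 thus apply to $Q_l$, and Lemma 3 also applies to $Q_l^2$.

**1. The error terms.** By Lemma 3 and (S7), $|b|/\tau\lesssim\sum_l\mu_l^2\sqrt{N_l}/B_l\le\beta$. By Lemma 2 with $q=2\log d$, we have $\|V\|_{L_q}/\tau\lesssim\gamma$. Hence, by (S6), $|V+b|/\tau\lesssim\beta$ outside an event of probability at most $d^{-2}$.

**2. The variance.** Write $\operatorname{sd}$ for standard deviation. Lemma 2 with $N=1$ and $q=2$ gives
$$|\operatorname{sd}Q_l(\zeta_l)-\operatorname{sd}Q_l(\xi_l)|\lesssim K_l^2/\sqrt{B_l}.$$
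Lemma 3 with $k=2,4$ gives
$$|\operatorname{sd}Q_l(\xi_l)-\sigma_l|^2\le|\operatorname{Var}Q_l(\xi_l)-\sigma_l^2|\lesssim K_l^4/B_l .$$
The $N_1+N_2$ summands of $U_0$ are independent, so $\tau_0^2:=\operatorname{Var}U_0=\sum_l\operatorname{Var}Q_l(\zeta_l)/N_l$. The triangle inequality in $\mathbb R^2$ and (S7) yield $|\tau_0/\tau-1|\lesssim\gamma$. As $\gamma$ is small, $\tau_0/\tau\in[1/2,3/2]$.

**3. The independent sum.** By the Hölder and Jensen inequalities and Lemma 3 with $k=6$,
$$\mathbb E|Q_l(\zeta_l)-\mathbb EQ_l(\zeta_l)|^3\lesssim\max_j\mathbb E|\zeta_{l,j}|^6\le\max_j\mathbb E|\xi_{l,j}|^6\lesssim\|\Sigma_l\|_\infty^3+\frac{K_l^6}{B_l}\lesssim K_l^2 .$$
The last step uses $K_l^4/B_l\le\gamma^2\le1$ and (S7). By Fact S2,
$$\operatorname{Kol}(U_0/\tau_0)\lesssim\tau^{-3}\sum_l\frac{K_l^2}{N_l^2}\lesssim\sum_l\frac{K_l^2}{\sqrt{N_l}}\lesssim\beta .$$

Fact S3, with $Y=U/\tau$, $W=U_0/\tau_0$ and $a=\tau_0/\tau$, now gives $\operatorname{Kol}(U/\tau)\lesssim\beta$. ∎

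## D Proof of Theorem 2 and Corollary 2

The conclusion of Lemma 1 holds outside an event of probability $\varepsilon$. Theorem 1 and Fact S3 with $a=1$ therefore give (3). The bound $\varepsilon\le2/d$ follows from Corollary 1. Under the further conditions, (S7) gives
$$\frac{s\lambda_1\lambda_2}{\tau}\lesssim A^2s\sum_l\sqrt{N_l}\,r_l^2\lesssim A^2\sum_l\Big(\frac{sK_l^4L_l^2}{\sqrt{N_l}}+\frac{s}{B_l}\cdot\frac{\mu_l^4\sqrt{N_l}}{B_l}\Big).$$
Since $1\le s\le B_l$ and $N_l=T_l/B_l$, this proves (4).

If $B_l\asymp\sqrt{T_l}/L_l$, then $L_l^2\sqrt{B_l/T_l}$ and $\sqrt{T_l/B_l^3}$ both have order $L_l^{3/2}T_l^{-1/4}$. Moreover, $\max\{\mu_l^2,\mu_l^4\}\lesssim K_l^4$ by (S7). Corollary 2 follows. ∎

## E Useful facts

**Fact S1** (Rio, 2009, Theorem 2.1). *For $q\ge2$ and real martingale differences $Y_k\in L_q$,*
$$\Big\|\sum_kY_k\Big\|_{L_q}^2\le(q-1)\sum_k\|Y_k\|_{L_q}^2 .$$

Separating real and imaginary parts gives the complex case with $2q$ in place of $q-1$.

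**Fact S2** (Berry–Esseen; Petrov, 1975, Chapter V). *There is an absolute constant $C$ such that, for finitely many independent centered real variables $Y_k$ with $\tau_0^2=\sum_k\mathbb EY_k^2>0$,*
$$\operatorname{Kol}\Big(\tau_0^{-1}\sum_kY_k\Big)\le C\tau_0^{-3}\sum_k\mathbb E|Y_k|^3 .$$

**Fact S3.** *If $a\in[1/2,3/2]$, $t\ge0$ and $\mathbb P\{|Y-aW|>t\}\le\varepsilon$, then*
$$\operatorname{Kol}(Y)\le\operatorname{Kol}(W)+|a-1|+t+\varepsilon .$$

*Proof.* The probability $\mathbb P(Y\le z)$ lies between $\mathbb P(aW\le z-t)-\varepsilon$ and $\mathbb P(aW\le z+t)+\varepsilon$. The function $\Phi$ is 1-Lipschitz, and $|\Phi(z/a)-\Phi(z)|\le|\log a|\sup_x|x\Phi'(x)|\le|a-1|$. ∎
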